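# A SHORT PROOF OF THE ASYMPTOTIC LINEAR RATE OF GRADIENT DESCENT FOR NON-SYMMETRIC MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the convergence rate $\rho(I_d-\eta\hat H)$ that Vu and Raich derived for gradient descent on a regularized matrix completion objective. We show that their non-symmetric matrix $\hat H$ is similar to a restriction of the Hessian of the objective. The rate then follows from one Taylor expansion and one induction. We assume that $\hat H$ is non-singular, that the step size satisfies $0<\eta<2/\lambda_{\max}(\hat H)$, and that both residuals in the objective are initially small. The published statement omits the step-size condition and constrains only the product of the initial factors. We show that it is false in that literal form, and that under our assumptions the rate is attained.

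## 1. INTRODUCTION

Matrix completion asks for a low-rank matrix $M$ given some of its entries. A common method writes the unknown as $AB^\top$ and runs gradient descent (GD) on the factors. Vu and Raich [1] add a penalty that drives $A^\top A$ to a multiple of the identity. Their main theorem expresses the local rate of GD as the spectral radius $\rho=\rho(I_d-\eta\hat H)$, for an explicit matrix $\hat H$.

The argument in [1] linearizes the recursion for the Gram matrix of the stacked factors, vectorizes it, and projects it onto the tangent space of a fixed-rank manifold. For details it refers to the symmetric case [2], which uses a perturbation expansion of the truncated singular value decomposition and an eigendecomposition of a non-symmetric iteration matrix. We know of no other proof. General results on non-isolated minima [3–5] apply to much wider classes of objectives. However, the rates in [4, Cor. 1.4] and [5, Thm. 3.2] lose an arbitrarily small amount, and they do not involve $\hat H$. The closest analysis in spirit is [6], which studies alternating low-rank methods through the Hessian in the factors.

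In this paper, we stay in the space of factors. There the linearized iteration is self-adjoint, so its norm equals its spectral radius. A single identity, $\mathcal H\mathcal L=\mathcal L\mathcal K$ in Lemma 1, shows that this radius is $\rho$. The proof needs no Kronecker products, no expansion of the rank constraint, and no diagonalizability assumption. Apart from that identity, the tools are familiar. The distance modulo rotations is used as in Procrustes flow [7], the subspace $\mathcal V$ below is the horizontal space of [8], and the scalar recursion (11) is studied in [2, 9]. We prove everything that we use.

The statement of [1, Thm. 1] needs two corrections. The step size must give $\rho<1$, a condition that appears in [2]. The initial point must also make the penalty small, which is implicit in the linearization of [1]. With these corrections we prove the bound of [1] with no loss in the rate, and with no assumption on incoherence or on the sampling model. Section 4 shows why both corrections are needed.

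**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the operator norm. The matrix $P_X$ is the orthogonal projection onto the column space of $X$, and $P_X^\perp=I-P_X$. With $N=m+n$, a matrix $Y\in\mathbb R^{N\times r}$ is split by rows as $[Y_A;Y_B]$, and $E\in\mathbb R^{N\times N}$ is split into blocks $E_{AA},E_{AB},E_{BA},E_{BB}$. Unless stated otherwise, constants, including those in $\mathcal O(\cdot)$, depend only on $M$, $\Omega$, $c$ and $\eta$.

## 2. PROBLEM FORMULATION

Let $M\in\mathbb R^{m\times n}$ have rank $r\ge1$. Let $\mathcal P_\Omega$ keep the entries indexed by the observed set $\Omega$ and set the others to zero.

### 2.1. The Gradient Descent Iteration

For $c>0$, the objective of [1] is

$$f(Y)=\tfrac12\|\mathcal P_\Omega(Y_AY_B^\top-M)\|^2+\tfrac14\|Y_A^\top Y_A-cI_r\|^2 .$$

A particular $c$ is recommended in [1], but our proof works for any $c>0$. With $G_k=[A_k;B_k]$ and step size $\eta>0$, Algorithm 1 of [1] is

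$$G_{k+1}=\Phi(G_k),\qquad \Phi(Y)=Y-\eta\nabla f(Y),\tag{1}$$

where

$$\nabla f(Y)=\begin{bmatrix}\mathcal P_\Omega(Y_AY_B^\top-M)\,Y_B+Y_A(Y_A^\top Y_A-cI_r)\\ \mathcal P_\Omega(Y_AY_B^\top-M)^\top Y_A\end{bmatrix}.\tag{2}$$

Using the singular value decomposition of $M$, fix $G=[A;B]$ with

$$AB^\top=M,\qquad A^\top A=cI_r .$$

Then $G$ is a global minimizer of $f$, the matrix $B$ has full column rank, and $cP_A=AA^\top$. We measure the initial error by

$$e_0=\|A_0B_0^\top-M\|+\|A_0^\top A_0-cI_r\| .$$

### 2.2. The Rate Matrix

For symmetric $E\in\mathbb R^{N\times N}$, put $R=\mathcal P_\Omega(E_{AB})$, and let $\mathcal HE$ be the symmetric matrix with blocks

$$\begin{aligned}
(\mathcal HE)_{AA}&=RM^\top+MR^\top+2cP_AE_{AA}P_A,\\
(\mathcal HE)_{AB}&=RBB^\top+cP_AR+E_{AA}M-cP_A^\perp E_{AB},\\
(\mathcal HE)_{BB}&=R^\top M+M^\top R.
\end{aligned}\tag{3}$$

Consider the subspace

$$\mathcal T=\{E=E^\top:\ P_G^\perp EP_G^\perp=0\},\qquad d=\dim\mathcal T=Nr-\tfrac12r(r-1).$$

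Let $\hat H\in\mathbb R^{d\times d}$ represent, in an orthonormal basis of $\mathcal T$, the map $\mathcal H$ followed by orthogonal projection onto $\mathcal T$. Set $\rho=\rho(I_d-\eta\hat H)$.

This is the matrix $\hat H=Q^\top ZHZ^\top Q$ of [1]. There $ZHZ^\top$ is the vectorized form of (3), and the columns of $Q$ are a vectorized orthonormal basis of $\mathcal T$. (In [1, Eq. (8)], the term $BB^\top\otimes I_m$ of block $(3,3)$ is printed without its sampling factor $SS^\top$. The factor is present in [1, Eq. (13)], from which that matrix is assembled, and we retain it.)

## 3. CONVERGENCE ANALYSIS

We first identify $\rho$ as an operator norm. We then show that rotating an iterate toward $G$ puts its error in the subspace on which this norm is taken.

### 3.1. The Linearized Update

Let $\mathcal K=\nabla^2f(G)$. As the Hessian at a minimizer, it is self-adjoint and positive semidefinite. Differentiating (2) gives

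$$\mathcal K\Delta=\begin{bmatrix}RB+AS\\R^\top A\end{bmatrix},\qquad
\begin{aligned}R&=\mathcal P_\Omega(\Delta_AB^\top+A\Delta_B^\top),\\ S&=A^\top\Delta_A+\Delta_A^\top A.\end{aligned}\tag{4}$$

Define

$$\mathcal V=\{\Delta\in\mathbb R^{N\times r}:\ G^\top\Delta\text{ is symmetric}\},\qquad \mathcal L\Delta=\Delta G^\top+G\Delta^\top .$$

**Lemma 1.** *The operator $\mathcal K$ maps $\mathcal V$ into itself, and $\mathcal K|_{\mathcal V}$ is similar to $\hat H$. Consequently, the eigenvalues of $\hat H$ are real and non-negative, and*

$$\|(I-\eta\mathcal K)|_{\mathcal V}\|_2=\rho>0.\tag{5}$$

*Proof.* The matrix $G^\top\mathcal K\Delta=A^\top RB+B^\top R^\top A+cS$ is symmetric, so $\mathcal K\mathcal V\subseteq\mathcal V$.

Let $E=\mathcal L\Delta$, so that $E_{AA}=\Delta_AA^\top+A\Delta_A^\top$ and $E_{AB}=\Delta_AB^\top+A\Delta_B^\top$. The matrices $R$ in (3) and (4) then agree. From $A^\top A=cI_r$ and $AA^\top=cP_A$ we get

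$$ASA^\top=cP_AE_{AA}P_A,\qquad ASB^\top=E_{AA}M-cP_A^\perp E_{AB}.$$

By (4), the $AA$, $AB$ and $BB$ blocks of $\mathcal L\mathcal K\Delta$ are

$$RM^\top+MR^\top+2ASA^\top,\qquad RBB^\top+cP_AR+ASB^\top,\qquad R^\top M+M^\top R .$$

These are the blocks in (3), and hence

$$\mathcal H\mathcal L=\mathcal L\mathcal K.\tag{6}$$

Since $P_G^\perp G=0$, the map $\mathcal L$ takes values in $\mathcal T$. For $\Delta\in\mathcal V$, symmetry of $G^\top\Delta$ and $G^\top G\succeq cI_r$ give

$$\|\mathcal L\Delta\|^2=2\|G\Delta^\top\|^2+2\|G^\top\Delta\|^2\ge2c\|\Delta\|^2.\tag{7}$$

As $\mathcal V$ is defined by $r(r-1)/2$ linear equations, $\dim\mathcal V\ge d$. So $\mathcal L:\mathcal V\to\mathcal T$ is a bijection, and (6) is the required similarity. Self-adjointness of $\mathcal K$ gives the equality in (5).

Finally, suppose $\rho=0$. Then $\Delta=[0;B]\in\mathcal V$ satisfies $\mathcal K\Delta=\Delta/\eta\neq0$. For this $\Delta$ we have $S=0$ and $R=\mathcal P_\Omega(M)$, so the upper block of (4) gives $RB=0$. Thus $\|R\|^2=\langle R,M\rangle=\langle RB,A\rangle=0$, which forces $\mathcal K\Delta=0$, a contradiction. ∎

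In particular, $\rho<1$ if and only if $\hat H$ is non-singular and $\eta<2/\lambda_{\max}(\hat H)$.

### 3.2. Removing the Rotational Ambiguity

Choose an orthogonal $r\times r$ matrix $W_k$ that minimizes $\|G_kW_k-G\|$, and put

$$\Delta_k=G_kW_k-G,\qquad\delta_k=\|\Delta_k\|.$$

For skew-symmetric $\Xi$, the function $s\mapsto\|G_kW_ke^{s\Xi}-G\|^2$ is minimal at $s=0$. Its derivative there, $-2\langle\Xi,(G_kW_k)^\top G\rangle$, therefore vanishes. So $(G_kW_k)^\top G$ is symmetric, which means

$$\Delta_k\in\mathcal V.\tag{8}$$

**Lemma 2.** *If $e_0\le c/2$, then $\delta_0=\mathcal O(e_0)$.*

*Proof.* The matrices $A_0$ and $T=A^\top A_0/c$ are bounded, and $(A_0^\top A_0)^{-1}=I_r/c+\mathcal O(e_0)$. Hence

$$B_0=(A_0B_0^\top)^\top A_0(A_0^\top A_0)^{-1}=BT+\mathcal O(e_0).$$

It follows that $A_0T^\top B^\top=AB^\top+\mathcal O(e_0)$. Since $B$ has full column rank, $A_0T^\top=A+\mathcal O(e_0)$. Multiplying on the left by $A^\top/c$ gives $TT^\top=I_r+\mathcal O(e_0)$. So $T=W+\mathcal O(e_0)$, where $W$ is an orthogonal polar factor of $T$, and $G_0W^\top=G+\mathcal O(e_0)$. ∎

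### 3.3. Main Result

Let $E_k=G_kG_k^\top-GG^\top$.

**Theorem 1.** *Suppose that $\hat H$ is non-singular and $0<\eta<2/\lambda_{\max}(\hat H)$. Then $\rho=\rho(I_d-\eta\hat H)$ lies in $(0,1)$, and there are $\varepsilon,C>0$ such that, whenever $e_0\le\varepsilon$, the iterates (1) satisfy*

$$\|A_kB_k^\top-M\|\le\|E_k\|\le Ce_0\,\rho^k\le\|A_0B_0^\top\|\,\rho^k\qquad\text{for all }k\ge0.\tag{9}$$

*Proof.* Lemma 1 gives $0<\rho<1$. The map $\Phi$ is polynomial and fixes $G$, so there is $q>0$ with

$$\|\Phi(G+\Delta)-G-(I-\eta\mathcal K)\Delta\|\le q\|\Delta\|^2\qquad\text{for }\|\Delta\|\le1.\tag{10}$$

By (2), $\Phi(YW)=\Phi(Y)W$ for orthogonal $W$, so $G_{k+1}W_k=\Phi(G+\Delta_k)$. If $\delta_k\le1$, then (5), (8) and (10) give

$$\delta_{k+1}\le\|G_{k+1}W_k-G\|\le\rho\,\delta_k+q\,\delta_k^2.\tag{11}$$

By Lemma 2, we can choose $\varepsilon$ so that $\delta_0\le1$ and $4q\delta_0\le\rho(1-\rho)$. We claim that

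$$\delta_k\le\delta_0\,\rho^k(2-\rho^k).\tag{12}$$

This holds for $k=0$. If it holds for $k$, then $\delta_k\le\delta_0\le1$ and $q\delta_k^2\le4q\delta_0^2\rho^{2k}\le\delta_0\rho^{2k+1}(1-\rho)$. So (11) yields

$$\delta_{k+1}\le\delta_0\rho^{k+1}(2-\rho^k)+\delta_0\rho^{2k+1}(1-\rho)=\delta_0\rho^{k+1}(2-\rho^{k+1}),$$

which proves the claim.

The matrix $A_kB_k^\top-M$ is a block of $E_k=\mathcal L\Delta_k+\Delta_k\Delta_k^\top$, and $\|E_k\|\le(2\|G\|_2+1)\delta_k$. With (12) and Lemma 2, this proves the first two inequalities in (9). For the third, decrease $\varepsilon$ until $(C+1)\varepsilon\le\|M\|$. Then $Ce_0\le\|M\|-\varepsilon\le\|A_0B_0^\top\|$. ∎

**Remark 1.** The outer inequality in (9) is the bound [1, Eq. (22)], with constant $1$. The hypothesis $e_0\le\varepsilon$ covers both natural readings of the neighborhood in [1].

- If $A_0^\top A_0=cI_r$, it says exactly that $A_0B_0^\top$ lies in the $\varepsilon$-ball around $M$. Every matrix of rank at most $r$ has such a factorization.
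- It holds whenever $\|E_0\|\le\varepsilon/2$, which is the regime linearized in [1]. Indeed, $e_0\le2\|E_0\|$ because $\|A_0A_0^\top-cP_A\|^2-\|A_0^\top A_0-cI_r\|^2=2c\|P_A^\perp A_0\|^2\ge0$.

## 4. TIGHTNESS OF THE RESULT

The proof of Theorem 1 is complete and does not use this section. Here we verify that the rate is exact and account for the two corrections.

### 4.1. Exactness of the Rate

**Proposition 1.** *Let $\hat H$ be non-singular.*

*(a) If $\eta<2/\lambda_{\max}(\hat H)$, there are initial points arbitrarily close to $G$ for which $\inf_k\rho^{-k}\|A_kB_k^\top-M\|>0$.*

*(b) For any $\eta>0$, if a bound $\|A_kB_k^\top-M\|\le Ce_0\theta^k$ with $\theta\ge0$ holds for all $k$ and all $G_0$ near $G$, then $\theta\ge\rho$. In particular, no such bound with $\theta<1$ holds when $\eta\ge2/\lambda_{\max}(\hat H)$.*

*Proof.* Take a unit vector $V\in\mathcal V$ with $\mathcal KV=\lambda V$, where $\lambda>0$ and $\mu=1-\eta\lambda$ satisfies $|\mu|=\rho$. The matrix $F=V_AB^\top+AV_B^\top$ is non-zero. Otherwise $R=0$ in (4), so $V_B=0$, then $V_AB^\top=0$, and thus $V=0$. Start from $G_0=G+tV$ with $t$ small, so that $e_0=\mathcal O(|t|)$.

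(a) By (12), $\delta_k\le2|t|\rho^k$. The matrices $G+\Delta_{k+1}$ and $\Phi(G+\Delta_k)$ differ by an orthogonal right factor, so they have the same Gram matrix $G_{k+1}G_{k+1}^\top$. Expanding with (10) and using (7), we obtain

$$\Delta_{k+1}=(I-\eta\mathcal K)\Delta_k+\mathcal O(t^2\rho^{2k}).$$

In the same way, $\Delta_0=tV+\mathcal O(t^2)$. All error terms lie in $\mathcal V$, and $\sum_{j<k}\rho^{k-1-j}\rho^{2j}=\mathcal O(\rho^k)$. So (5) gives $\Delta_k=t\mu^kV+\mathcal O(t^2\rho^k)$. Taking the $AB$ block of $E_k$,

$$A_kB_k^\top-M=t\mu^kF+\mathcal O(t^2\rho^k)$$

uniformly in $k$. Every sufficiently small $t\ne0$ gives the claim.

(b) For fixed $k$, the chain rule at the fixed point $G$ shows that $A_kB_k^\top-M$ has derivative $\mu^kF$ at $t=0$. Dividing the assumed bound by $|t|$ and letting $t\to0$ gives $\rho^k\|F\|\le C'\theta^k$, with $C'$ independent of $k$. Hence $\theta\ge\rho$. ∎

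### 4.2. The Role of the Initialization

Closeness of $A_0B_0^\top$ to $M$ does not by itself imply convergence, however small the step size is. Take $m=n=r=1$ and $M=1$, with the entry observed, and take $c=1$, the value prescribed in [1]. By (4) and Lemma 1, $\hat H$ is similar to $\left[\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right]$, which is non-singular. The iteration is

$$a'=a(1+\eta-\eta a^2-\eta b^2)+\eta b,\qquad b'=b(1-\eta a^2)+\eta a .$$

For every $\eta>0$, the set

$$\mathcal D=\{(a,b):\ ab\le0,\ \ \eta a^2\ge2+\eta\}$$

is invariant. To see this, use the symmetry $(a,b)\mapsto(-a,-b)$ to assume $a>0\ge b$. Then $a'\le-a$ and $b'>0$.

Now start at $(a_0,b_0)=(t,1/t)$, with $t>0$ and $\eta t^2\ge2+\eta$. The initial product equals $M$ exactly. However, $a_1\le-t$ and $b_1=1/t$, so $(a_1,b_1)\in\mathcal D$. Therefore $|a_kb_k-M|\ge1$ for all $k\ge1$. No neighborhood of $M$ makes the literal statement of [1, Thm. 1] true.

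## 5. CONCLUSION

We proved the local rate of Vu and Raich for non-singular $\hat H$, step sizes below $2/\lambda_{\max}(\hat H)$, and initial factors that make both residuals small. The identity $\mathcal H\mathcal L=\mathcal L\mathcal K$ turns their spectral radius into the norm of a self-adjoint operator, and one scalar inequality then controls the distance to the solution modulo rotations. The rate is attained, and neither correction to the published statement can be omitted.
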